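\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{aspt}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\hpi}{\hat\pi}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The optimal number of model runs for sampling sparse,\\
strongly log-concave distributions on a cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayesian inverse problems, the cost of sampling is commonly measured in runs
of a numerical model. We determine this cost for targets on $[0,1]^n$ whose
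log-density is a known term plus a sum of local factors, all with bounded
derivatives. Each factor is a $C^s$ function of at most $d$ known coordinates, and
each coordinate enters a bounded number of factors. One run returns all factors
at one point, and other computation is free. Suppose that $s\ge2$ and the target
is strongly log-concave with bounded condition number or, more generally, that
entropy tensorizes approximately for the target and its conditionals. Then the
optimal worst-case number of runs for total variation error $\eps$ is
\[
\Big(\frac{d}{2s}+o(1)\Big)\frac{\log (n/\eps^2)}{\log\log (n/\eps^2)} .
\]
The upper bound is attained by a Markov chain that corrects a surrogate locally,
uses one run per iteration, and contracts relative entropy by the square of the
local surrogate error. The same order is optimal for gradient evaluations when
the Hessian is sparse and bounded. If the whole log-density is a sum of local
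factors with unknown arguments, $O(\log^2 n)$ runs suffice at fixed accuracy.
Without the tensorization assumption, a power of $n$ can be necessary.
\end{abstract}

\noindent\textbf{Keywords.} Bayesian computation, sparse conditional structure,
query complexity, surrogate models

\section{Introduction}
The posterior density of a Bayesian inverse problem is evaluated by running a
numerical model, and a single run is often more expensive than everything else a
sampler does. The relevant cost is then the number of runs. For generic targets
this number grows with the dimension $n$. Even for strongly log-concave targets
on $\R^n$ with condition number two, no power of $\log n$ is enough \cite{ZS26}.
Many large problems, however, are local: each observation involves a few
unknowns, and each unknown affects a few observations.

Tong, Morzfeld and Marzouk \cite{TMM20} study this situation under the name of
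sparse conditional structure. They obtain a dimension independent convergence
rate for the MALA-within-Gibbs sampler under block-wise log-concavity. They also
stress that a dimension independent rate is not a dimension independent cost. A
sweep of their sampler needs one run per block, so its cost grows linearly in $n$
at a fixed block size, and larger blocks slow down the convergence. This leaves a
question that does not refer to any particular sampler. Does sparsity make the
number of runs independent of the dimension? If it does not, how small can this
number be?

We answer this question for targets on a cube. Let $\Lambda=\log(n/\eps^2)$,
where $\eps$ is the error in total variation. Suppose that each output of the
model depends on at most $d$ unknowns and has $s$ bounded derivatives. Under a
mixing assumption that follows from strong log-concavity with bounded condition
number, the optimal number of runs is
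\begin{equation}\label{eq:main}
\Big(\frac{d}{2s}+o(1)\Big)\frac{\Lambda}{\log\Lambda}.
\end{equation}
Thus no algorithm produces a sample at a dimension independent cost. The growth,
however, is slower than the $\log n$ sweeps that local Markov chains typically
need. The leading term does not involve the condition number, or the number of
outputs that an unknown affects.

The optimal algorithm is described in Section~\ref{sec:setup}. It builds a
surrogate from a few pilot runs. This surrogate is accurate for each factor, but
its errors add up over the factors, and a global accept/reject step would
typically fail. The algorithm instead freezes the variables of a small random set
of factors and redraws all other variables from the surrogate. The target is
exactly invariant, and after burn-in the number of runs per effective sample is
independent of $n$.

The results are stated in Section~\ref{sec:results}. Besides \eqref{eq:main}, we
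show that $\Lambda/\log\Lambda$ is the optimal order when only the log-density
and its gradient are available. We also show that a polylogarithmic cost does not
require knowing the sparsity pattern, and that the mixing assumption cannot be
dropped. Earlier work is discussed in Section~\ref{sec:lit} and practical aspects
in Section~\ref{sec:practice}. All proofs are in the appendix.

\section{Notation, assumptions, and the sampler}\label{sec:setup}
We consider densities on $[0,1]^n$ of the form
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-V(x)},\qquad V(x)=V_0(x)+\sum_{a\in\calA}f_a(x_{A_a}).
\end{equation}
The term $V_0$ is known and may be thought of as the prior. The \emph{factors}
$f_a$ are unknown functions, and $A_a\subset\{1,\dots,n\}$ is the \emph{scope} of
$f_a$.

\subsection{Notation}
For a set $A$ of coordinates, $x_A$ is the corresponding subvector and $\mu_A$ is
the marginal of a distribution $\mu$. For $F\subset\calA$ we put
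$[F]=\bigcup_{a\in F}A_a$. Relative entropy is written $\KL(\mu|\pi)$. For
$u\ge0$ we set $\Ent_\nu u=\E_\nu[u\log u]-\E_\nu u\,\log\E_\nu u$. When $\nu$ is
clear, $\Ent_Au$ is the same functional for the conditional distribution of $x_A$
given all other coordinates, and $\Ent_i=\Ent_{\{i\}}$.

A distribution $\nu$ satisfies \emph{approximate tensorization of entropy} with
constant $\kappa\geq1$, abbreviated $\mathrm{AT}(\kappa)$, if
\[
\Ent_\nu u\le\kappa\sum_i\E_\nu\,\Ent_iu
\]
for all $u\ge0$ of finite entropy. Product measures satisfy $\mathrm{AT}(1)$.

\subsection{Assumptions}
A \emph{run} at a point $x$ returns the vector $(f_a(x_{A_a}))_{a\in\calA}$. An
algorithm may be randomized and may choose its points adaptively. It knows $V_0$,
the constants in the assumptions and, except in Theorem~\ref{thm:unknown}, the
scopes. Its \emph{cost} is the largest number of runs it makes in any execution.
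No other computation is charged.

We assume that the scopes are small and overlap little, and that the target has
no global bottleneck. Section~\ref{sec:results} makes both conditions precise. A
bounded domain is the natural setting for the hypotheses of \cite{TMM20}, because
bounded gradients and block-wise log-concavity cannot hold together on all of
$\R^n$.

\subsection{The freezing sampler}
A \emph{surrogate with local error $\delta$} is a family of known functions
$g_a(x_{A_a})$ such that
\[
0\le\lambda_a:=g_a-f_a\le\delta\qquad\text{for all }a .
\]
Any uniform approximation with error $\delta/2$ becomes such a surrogate after
adding the constant $\delta/2$. Let $\hpi\propto\exp(-V_0-\sum_ag_a)$. One
iteration of the \emph{freezing sampler}, started at $x$, has two steps.
\begin{enumerate}
\item Run the model at $x$. Form a set $F\subset\calA$ by including each $a$
independently with probability $1-e^{-\lambda_a(x)}$.
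\item Keep $x_{[F]}$, and draw the other coordinates from
$\hpi(\,\cdot\,|\,x_{[F]})$.
\end{enumerate}
Step 2 needs no run. We write $P$ for the transition kernel.

To see that $\pi$ is invariant, let $x\sim\pi$. The joint distribution after
step 1 is
\begin{equation}\label{eq:joint}
\tpi(x,F)\propto\hpi(x)\prod_{a\in F}\big(e^{\lambda_a(x)}-1\big).
\end{equation}
The product depends only on $W=(F,x_{[F]})$. Step 2 therefore draws $x$ from its
conditional distribution given $W$, and $P$ is reversible with respect to $\pi$.

\section{Convergence rates and the optimal number of runs}\label{sec:results}
We first give two convergence rates for the freezing sampler. The second one
leads to the optimal cost. We then examine what happens when the access to the
model or the assumptions are changed.

\subsection{Dimension independent cost per effective sample}
\begin{aspt}[Local smooth factors]\label{aspt:local}
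There are integers $d,S,s\ge1$ and a constant $B>0$ such that:
\begin{enumerate}[(i)]
\item $1\le|A_a|\le d$ for all $a$, and each coordinate lies in at most $S$
scopes;
\item $V_0\in C^1$ with $|\partial_iV_0|\le B$, and each $f_a$ is $C^s$ with all
partial derivatives of orders $0,\dots,s$ bounded by $B$.
\end{enumerate}
\end{aspt}

\begin{aspt}[Tensorization]\label{aspt:AT}
The target $\pi$ and all its conditionals $\pi(\,\cdot\,|\,x_A)$ satisfy
$\mathrm{AT}(\kappa)$.
\end{aspt}

Assumption~\ref{aspt:AT} does not require unimodality. It holds, for example, for
all product measures. It also follows from strong log-concavity, by a theorem of
Ascolani, Lavenant and Zanella \cite{ALZ24}. We reproduce their argument for the
cube in the appendix.

\begin{lem}[\cite{ALZ24}]\label{lem:ALZ}
If $V\in C^2([0,1]^n)$ and $\alpha I\preceq\nabla^2V\preceq LI$ with $\alpha>0$,
then Assumption~\ref{aspt:AT} holds with $\kappa=L/\alpha$.
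\end{lem}

Our first rate holds for every initial distribution and every value of $\delta$.

\begin{prop}[Contraction]\label{prop:contract}
Suppose that Assumption~\ref{aspt:local}(i) holds, that $\pi$ satisfies
$\mathrm{AT}(\kappa)$, and that the surrogate has local error $\delta$. Put
$p=1-e^{-\delta}$ and
\[
\rho=\big(1-(1-p^{1/d})^S\big)^{1/\kappa}<1 .
\]
Then $\KL(\mu P|\pi)\le\rho\,\KL(\mu|\pi)$ for all $\mu$. The integrated
autocorrelation time of every nonconstant function in $L^2(\pi)$ is at most
$(1+\rho)/(1-\rho)$. Both statements also hold with $\R^n$ in place of the cube.
\end{prop}

An iteration uses one run. The number of runs per effective sample, which is the
measure of cost in \cite{TMM20}, is therefore independent of $n$. For bounded
factors one may even take the $g_a$ to be constants, so that $\hpi$ is the prior.

For small $\delta$, the rate $\rho$ is of order $\delta^{1/(d\kappa)}$. The chain
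is much faster than this when it is started from the surrogate.

\begin{thm}[Quadratic contraction]\label{thm:quad}
Suppose that both $\pi$ and $\hpi$ satisfy Assumptions~\ref{aspt:local}
and~\ref{aspt:AT}, up to additive constants in the $g_a$. There are constants
$\delta_0>0$ and $C$, depending only on $d,S,B,\kappa$, such that for local error
$\delta\le\delta_0$,
\[
\KL(\hpi P^k|\pi)\le nS\delta\,(C\delta^2)^k,\qquad k\ge0 .
\]
\end{thm}

\subsection{The optimal number of runs}
Let $Q(n,\eps)$ be the smallest $K$ with the following property. For every $V_0$
and every system of scopes, some algorithm of cost at most $K$ returns a sample
within total variation distance $\eps$ of $\pi$, whenever
Assumptions~\ref{aspt:local} and~\ref{aspt:AT} hold.

\begin{thm}[Optimal cost]\label{thm:main}
Fix $d,S,s\ge1$, $B>0$ and $\kappa>1$. As $\Lambda=\log(n/\eps^2)\to\infty$,
uniformly over $n\ge d$ and $0<\eps\le1/2$,
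\[
Q(n,\eps)=\Big(\frac d{2s}+o(1)\Big)\frac{\Lambda}{\log\Lambda}.
\]
For $s\ge2$ the same formula holds for the subclass of targets with
$\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ for some $\alpha>0$. The lower
bounds remain valid if a run also returns all derivatives of all factors.
\end{thm}

The constant has a simple origin. With $K_0$ pilot runs, all factors can be
approximated at once with error $\delta\asymp K_0^{-s/d}$. By
Theorem~\ref{thm:quad}, about $\Lambda/\log(1/\delta^2)$ iterations then suffice,
and $K_0$ can be taken slightly smaller than $\Lambda/\log\Lambda$.

For the lower bound we hide $K+1$ bits in each factor. An algorithm of cost $K$
misses at least one of them, so its output is independent of their parity. An
exact sample is correlated with this parity through the normalizing constant. The
hard targets are products over blocks of size $d$, and for $s\ge2$ they are
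block-wise log-concave. Hence no choice of blocks, proposals or surrogates can
make the total cost dimension independent.

\subsection{Gradient evaluations, unknown structure, and multimodality}
Some models do not reveal the individual factors. Suppose instead that an
evaluation returns only $V(x)$ and $\nabla V(x)$, which is the information used
by MALA.

\begin{aspt}[Sparse gradient]\label{aspt:grad}
$V\in C^2([0,1]^n)$ with $|\partial_iV|\le B$ and
$|\partial_i\partial_jV|\le B$. There are known sets $\calI_i\ni i$ with
$|\calI_i|\le S$ such that $\partial_iV$ depends only on $x_{\calI_i}$.
\end{aspt}

\begin{thm}[Gradient evaluations]\label{thm:grad}
Fix $S\ge1$, $B>0$ and $\kappa>1$. Consider the targets that satisfy
Assumption~\ref{aspt:grad} and $\mathrm{AT}(\kappa)$. For $\eps\le1/2$ and large
$\Lambda$, the optimal worst-case number of evaluations of $(V,\nabla V)$ for
total variation error $\eps$ is of order $\Lambda/\log\Lambda$. The implied
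constants depend only on $S,B,\kappa$.
\end{thm}

By Lemma~\ref{lem:ALZ}, the upper bound covers the hypotheses of the convergence
theorem in \cite{TMM20}, posed on a cube. Block-wise log-concavity can be
weakened there to strong log-concavity.

The analysis in \cite{TMM20} takes the sparsity pattern as given. For a
polylogarithmic number of runs, it is enough that a pattern exists in the given
coordinates.

\begin{thm}[Unknown scopes]\label{thm:unknown}
Suppose that $V_0=0$, that $|f_a|\le B$, that Assumption~\ref{aspt:local}(i)
holds, and that $\pi$ satisfies $\mathrm{AT}(\kappa)$. There is an algorithm that
is not told the scopes and reaches total variation error $\eps\le1/2$ with at
most $C\Lambda\log(2n)$ runs, where $C=C(d,S,B,\kappa)$.
\end{thm}

Finally, sparsity without a mixing assumption is not enough, even though
computation is free.

\begin{thm}[Multimodal targets]\label{thm:multi}
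Fix $d\ge2$, $S,s\ge1$ and $B\ge6000$. Under Assumption~\ref{aspt:local} alone,
total variation error $1/10$ requires at least $c\,n^{(d-1)/(d-1+2s)}$ runs in
the worst case, for large $n$ and some $c=c(d,s)>0$. This holds even if $V_0$ is
a sum of pair interactions on a graph of degree three.
\end{thm}

\section{Discussion of related samplers and lower bounds}\label{sec:lit}
For general well-conditioned log-concave targets on $\R^n$, the number of
gradient evaluations at fixed accuracy lies between $\exp(c\log^{1/3}n)$
\cite{ZS26} and $n^{o(1)}$ \cite{OAI26}. For Gaussians with unknown dense
precision matrix it is of order $\log n$ \cite{CDLLN23}. These lower bounds rely
on dense interactions. A Gaussian with a known sparsity pattern is determined by
a bounded number of gradients, so our lower bound needs a different mechanism.
It uses the classical fact that a shallow decision tree is uncorrelated with
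parity, see \cite{OD14}.

The closest upper bounds come from coordinate-wise samplers. The Gibbs sampler
mixes in $O(\kappa n\log n)$ coordinate updates for strongly log-concave targets
\cite{ALZ24}. Quantum algorithms that count evaluations of single factors are
studied in \cite{LWJ26}. Updating a color class in parallel \cite{GLGG11} reduces
a Metropolis sweep to a bounded number of runs, so existing theory points to a
cost of order $\log n$. This order is also a lower bound on the number of sweeps
of single-site dynamics \cite{HS07} and on the number of rounds of distributed
samplers \cite{FSY17}, for suitable spin systems. Those bounds restrict the
algorithm. Theorem~\ref{thm:main} applies to all algorithms and shows that the
number of runs is smaller. We are not aware of an earlier determination of its
order.

The variables $F$ in \eqref{eq:joint} are of the kind introduced by Edwards and
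Sokal \cite{ES88}. Firefly Monte Carlo \cite{MA14} uses the same splitting of a
likelihood term into a lower bound and a remainder. What we add is the
combination with freezing and pilot runs, and the rates in
Section~\ref{sec:results}. Delayed acceptance \cite{CF05} also corrects a
surrogate exactly, but it makes one decision for the whole state and is therefore
governed by the total surrogate error.

Several tools in the proofs are known. Lemma~\ref{lem:erase} is a block
factorization inequality in the spirit of \cite{CP21,ALZ24}.
Theorem~\ref{thm:grad} uses Poisson auxiliary variables \cite{ZD19}, updated by a
variant of von Neumann's run-length device \cite{vN51}. Rejection steps driven by
gradient estimates appear in \cite{CCDR26}. Theorem~\ref{thm:unknown} uses
universal sets \cite{KS73}, together with a passage from approximate
tensorization to a systematic scan. For discrete heat-bath dynamics such a
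passage is proved in \cite{BR26}.

\section{Practical considerations}\label{sec:practice}
Suppose that data are modeled by $y_a=\mathcal M_a(x)+\xi_a$ with independent
standard Gaussian errors, and that the prediction $\mathcal M_a$ depends only on
$x_{A_a}$. Then $f_a=(y_a-\mathcal M_a)^2/2$, and one simulation of $\mathcal M$
is one run in our sense. No adjoint is needed. In Theorem~\ref{thm:main} the
prior need not be sparse, and $d$ refers only to the observations.

Our cost does not include the conditional draw from $\hpi$. This draw can be
replaced by any Markov kernel that preserves $\hpi(\cdot|x_{[F]})$, for example
MALA-within-Gibbs applied to the surrogate, and $\pi$ stays invariant. The rates
above refer to exact draws. If each of $k$ draws has total variation error at
most $\eps/k$, the distribution of the output changes by at most $\eps$.

Theorem~\ref{thm:main} is an asymptotic statement about information. The number
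of pilot runs is exponential in $d$, the $o(1)$ term decays slowly, and the proof
selects the surrogate by exhaustive search. Proposition~\ref{prop:contract} is
non-asymptotic and applies to any surrogate with a known uniform local error
bound. We have not tested the sampler numerically.

\section{Conclusion}
For targets on a cube with smooth local factors and approximate tensorization of
entropy, the number of model runs per effective sample can be made independent of
the dimension. The number of runs needed for the first sample cannot. We have
determined it to first order, and it grows like $\log n/\log\log n$. Several
questions remain open: the optimal cost for unbounded factors on $\R^n$, the
sharp constant for gradient evaluations, and the optimal order when the scopes
are unknown or when sparsity appears only after an unknown change of coordinates.

\appendix
\section{Proofs}
The proofs have four parts.
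\begin{enumerate}[i)]
\item Section~\ref{sec:ent} proves three entropy inequalities.
\item Sections~\ref{sec:contract} and~\ref{sec:quad} derive the two rates of the
freezing sampler.
\item Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of
Theorem~\ref{thm:main}.
\item The last three sections prove Theorems~\ref{thm:grad}--\ref{thm:multi}.
\end{enumerate}
The letters $C$ and $c$ denote positive constants that may change from line to
line. They may depend on $d,S,s,B,\kappa$, but not on $n$, $\eps$ or $\delta$.

Put $\Delta=Sd$, $\calA_i=\{a:i\in A_a\}$ and $D_i=\{i\}\cup[\calA_i]$. Then
$|D_i|\le\Delta$. Since $j\in D_i$ if and only if $i\in D_j$, each coordinate
lies in at most $\Delta$ of the sets $D_i$. Also $|\calA|\le nS$.

\subsection{Entropy inequalities}\label{sec:ent}
We use two standard facts. By the chain rule, $\E\,\Ent_Au$ is increasing in $A$.
Moreover, for every constant $z>0$,
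\begin{equation}\label{eq:entchi}
\Ent_\nu u\le\E_\nu\big[u\log(u/z)-u+z\big]\le\E_\nu(u-z)^2/z ,
\end{equation}
with equality in the first step when $z=\E_\nu u$.

\begin{proof}[Proof of Lemma~\ref{lem:ALZ}]
Conditionals satisfy the same Hessian bounds, so it is enough to treat $\pi$. By
truncation and mollification, it is enough to consider $\mu=u\pi$ with a positive
$C^1$ density on the closed cube. For a $C^1$ diffeomorphism $\Psi$ of the cube
with positive Jacobian,
\begin{equation}\label{eq:push}
\KL(\Psi_\#\mu|\pi)-\KL(\mu|\pi)
=\E_\mu\big[V\circ\Psi-V-\log\det\nabla\Psi\big].
\end{equation}
Let $T$ be the Knothe--Rosenblatt map from $\mu$ to $\pi$. Its component $T_i$
depends on $x_1,\dots,x_i$ and is an increasing bijection of $[0,1]$ in $x_i$.
Put $h=T(x)-x$, $t=\alpha/L$ and $\Psi^i(x)=x+th_ie_i$. Each $\Psi^i$ is a
diffeomorphism of the cube with Jacobian $1-t+t\partial_iT_i\ge(\partial_iT_i)^t$.
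Therefore
\begin{align*}
\sum_i\big[\KL(\Psi^i_\#\mu|\pi)-\KL(\mu|\pi)\big]
&\le t\,\E_\mu\big[h\cdot\nabla V+\tfrac\alpha2\|h\|^2-\log\det\nabla T\big]\\
&\le t\,\E_\mu\big[V\circ T-V-\log\det\nabla T\big]=-t\,\KL(\mu|\pi),
\end{align*}
where we used \eqref{eq:push} for $\Psi^i$ and for $T$. The map $\Psi^i$ does not
change the marginal of the coordinates other than $i$. Hence
$\KL(\Psi^i_\#\mu|\pi)\ge\KL(\mu|\pi)-\E_\pi\Ent_iu$, and $\mathrm{AT}(1/t)$
follows.
\end{proof}

The next lemma holds on any product space.

\begin{lem}[Random erasure]\label{lem:erase}
Let $\pi$ satisfy $\mathrm{AT}(\kappa)$ and let the sets $A_a$ satisfy
Assumption~\ref{aspt:local}(i). Let $G$ contain each $a$ independently with
probability $p$, and put $\theta=1-(1-p^{1/d})^S\le Sp^{1/d}$. Then, whenever
$\KL(\mu|\pi)<\infty$,
\[
\E\,\KL(\mu_{[G]}|\pi_{[G]})\le\theta^{1/\kappa}\,\KL(\mu|\pi).
\]
\end{lem}
\begin{proof}
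Write $k(A)=\KL(\mu_A|\pi_A)$ and apply $\mathrm{AT}(\kappa)$ to
$u=d\mu_A/d\pi_A$. The terms with $i\notin A$ vanish. For $i\in A$ we have
$\E\,\Ent_iu\le\E\,\Ent_{A^c\cup\{i\}}u=k(A)-k(A\setminus\{i\})$. Thus
\[
k(A)\le\kappa\sum_{i\in A}\big[k(A)-k(A\setminus\{i\})\big].
\]
Let $Z_t$ contain each coordinate independently with probability $t$, and let
$\phi(t)=\E\,k(Z_t)$. Differentiating this polynomial gives
\[
t\phi'(t)=\E\sum_{i\in Z_t}\big[k(Z_t)-k(Z_t\setminus\{i\})\big]\ge\phi(t)/\kappa .
\]
Hence $\phi(\theta)\le\theta^{1/\kappa}\phi(1)$.

Since $k$ is increasing, it remains to couple $[G]\subset Z_\theta$. Mark each
pair $(a,i)$ with $i\in A_a$ independently with probability $p^{1/d}$. All pairs
of a given $a$ are marked with probability at least $p$, so $G$ can be chosen
among these fully marked $a$. Every coordinate of $[G]$ then belongs to a marked
pair. These events are independent over the coordinates and have probability at
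most $\theta$.
\end{proof}

Call a positive function $u$ on a cube \emph{$M$-tame} if $u(x)\le Mu(x')$
whenever $x$ and $x'$ differ in one coordinate. Marginals and conditionals of an
$M$-tame density $\nu$ are $M$-tame. As the cube has volume one, it follows that
\begin{equation}\label{eq:tame}
M^{-|A|}\le\nu(x_A|x_{A'})\le M^{|A|}\qquad\text{for disjoint }A,A' .
\end{equation}

\begin{lem}[Local marginals]\label{lem:local}
Let $\nu$ be an $M$-tame density on a unit cube that satisfies
$\mathrm{AT}(\kappa)$. Let $D_1,\dots,D_n$ be sets of at most $\Delta$
coordinates, with each coordinate in at most $\Delta$ of them. Let $v$ be a
probability density with respect to $\nu$, and suppose that
$v_i:=\E_\nu[v|x_{D_i}]\le R$ for all $i$. Then
\[
\sum_i\E_\nu(v_i-1)^2\le C_1\,\Ent_\nu v,\qquad C_1=C_1(\Delta,M,\kappa,R).
\]
\end{lem}
\begin{proof}
We use Herbst's argument. By greedy coloring, the sets $D_i$ split into at most
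$\Delta^2$ classes of pairwise disjoint sets. It is enough to sum over one class.
Put $\varphi_i=v_i-1$, $\Phi=\sum_i\varphi_i$ and
$\sigma^2=\sum_i\E_\nu\varphi_i^2$. Then $|\varphi_i|\le R$, $\E_\nu\Phi=0$ and
$\E_\nu[v\Phi]=\sigma^2$.

Let $0<t\le1/R$. The function $z=e^{t(\Phi-\varphi_i)}$ does not depend on
$x_{D_i}$, and $z\le e\cdot e^{t\Phi}$. By \eqref{eq:tame}, the conditional
density of $x_{D_i}$ is at most $M^{2\Delta}$ times its marginal density. Using
\eqref{eq:entchi} and $|e^y-1|\le2|y|$ for $|y|\le1$, we get
\[
\Ent_{D_i}e^{t\Phi}\le z\,\E_\nu\big[(e^{t\varphi_i}-1)^2\,\big|\,x_{D_i^c}\big]
\le4e\,M^{2\Delta}t^2\,e^{t\Phi}\,\E_\nu\varphi_i^2 .
\]
Coordinates outside the sets of the class do not affect $\Phi$. Therefore
\[
\Ent_\nu e^{t\Phi}\le\kappa\Delta\sum_i\E_\nu\Ent_{D_i}e^{t\Phi}
\le C_0t^2\sigma^2\,\E_\nu e^{t\Phi},\qquad C_0=4e\kappa\Delta M^{2\Delta}.
\]
This says that $t^{-1}\log\E_\nu e^{t\Phi}$ has derivative at most $C_0\sigma^2$.
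Its limit at $t=0$ is zero, so $\log\E_\nu e^{t\Phi}\le C_0t^2\sigma^2$. The
variational formula for entropy gives
\[
t\sigma^2=\E_\nu[v\,t\Phi]\le\Ent_\nu v+C_0t^2\sigma^2 .
\]
The choice $t=\min\{1/R,1/(2C_0)\}$ yields $\sigma^2\le(2/t)\,\Ent_\nu v$.
\end{proof}

\subsection{Contraction from any start (proof of
Proposition~\ref{prop:contract})}\label{sec:contract}
Let $U_a$ be independent uniform variables on $[0,1]$, and realize step 1 as
$F=\{a:U_a<1-e^{-\lambda_a(x)}\}$. Then $F\subset G:=\{a:U_a<p\}$, and $G$ is
independent of $x$. For fixed $U$, the pair $W=(F,x_{[F]})$ is a function of
$x_{[G]}$. Let $\mu^W$ and $\pi^W$ be the distributions of $W$ when $x\sim\mu$
and $x\sim\pi$. Data processing, joint convexity and Lemma~\ref{lem:erase} give
\[
\KL(\mu P|\pi)\le\KL(\mu^W|\pi^W)\le\E\,\KL(\mu_{[G]}|\pi_{[G]})
\le\rho\,\KL(\mu|\pi).
\]
Now take $\mu=(1+th)\pi$ with $h$ bounded and centered, and let $t\to0$ in the
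bound on $\KL(\mu^W|\pi^W)$. This gives
$0\le\langle h,Ph\rangle_\pi=\Var\,\E_{\tpi}[h|W]\le\rho\,\Var_\pi h$. The
spectrum of $P$ on centered functions thus lies in $[0,\rho]$. The integrated
autocorrelation time is at most $1+2\sum_{k\ge1}\rho^k=(1+\rho)/(1-\rho)$. The
argument does not use the cube. \qed

\subsection{Quadratic contraction (proof of
Theorem~\ref{thm:quad})}\label{sec:quad}
By reversibility, the density of $\hpi P^k$ with respect to $\pi$ is $P^ku^0$,
where $u^0\propto\exp(-\sum_a\lambda_a)$. This function is $e^{S\delta}$-tame,
hence $2$-tame for small $\delta$. Also $\Ent_\pi u^0\le\log\sup u^0\le nS\delta$.
It is therefore enough to prove the following claim for small $\delta$:
\begin{equation}\label{eq:claim}
\text{if $u$ is $2$-tame, then $Pu$ is $2$-tame and }
\Ent_\pi(Pu)\le C\delta^2\,\Ent_\pi u .
\end{equation}

\textbf{First step: a ratio bound.} The density $\hpi$ is $M$-tame with
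$M=e^{B(1+S)}$, and the density $\omega\propto u\hpi$ is $2M$-tame. For disjoint
$A,A'$ with $|A|\le\Delta$, \eqref{eq:tame} gives
\begin{equation}\label{eq:ratio}
\frac{\E_{\hpi}[u|x_{A\cup A'}]}{\E_{\hpi}[u|x_{A'}]}
=\frac{\omega(x_A|x_{A'})}{\hpi(x_A|x_{A'})}\le R:=(2M^2)^\Delta .
\end{equation}

\textbf{Second step: tameness is preserved.} Put $u_F=\E_{\hpi}[u|x_{[F]}]$, so
that $Pu(x)=\E[u_F|x]$. Fix a coordinate $i$ and split $F$ into
$F'=F\setminus\calA_i$ and $F\cap\calA_i$. Given $x$, the two parts are
independent. Define
\[
z_i(x)=\E[u_{F'}|x].
\]
Neither the distribution of $F'$ nor the function $u_{F'}$ depends on $x_i$, so
$z_i$ does not depend on $x_i$. The set $F\cap\calA_i$ is nonempty with
probability at most $S\delta$. By \eqref{eq:ratio},
\[
|Pu-z_i|\le S\delta R\,z_i .
\]
Take $\delta_0=1/(3SR)$. Then $\frac23z_i\le Pu\le\frac43z_i$ for every $i$, and
$Pu$ is $2$-tame.

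\textbf{Third step: the entropy in one coordinate.} Each nonempty
$H\subset\calA_i$ equals $F\cap\calA_i$ with probability at most $\delta$. Hence
\[
|Pu-z_i|\le\delta\sum_{H\subset\calA_i}\E\big[\,|u_{F'\cup H}-u_{F'}|\ \big|\,x\big].
\]
We apply the Cauchy--Schwarz inequality to the sum, which has at most $2^S$
terms, and then to each expectation, with weight $u_{F'}$. This gives
\[
\frac{(Pu-z_i)^2}{z_i}
\le2^S\delta^2\sum_{H}\E\Big[\frac{(u_{F'\cup H}-u_{F'})^2}{u_{F'}}\,\Big|\,x\Big]
\le2^{S+1}\delta^2\sum_{H}\E\Big[\frac{(u_{F\cup H}-u_{F})^2}{u_{F}}\,\Big|\,x\Big].
\]
The last inequality holds because, given $x$ and $F'$, the event $F=F'$ has
probability at least $1-S\delta\ge1/2$.

Now integrate over $x\sim\pi$. By \eqref{eq:entchi}, applied to the conditional
distribution of $x_i$, the left side dominates $\E_\pi\Ent_i(Pu)$. On the right
side we condition on $W$. By \eqref{eq:joint}, the unfrozen coordinates then have
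distribution $\nu=\hpi(\cdot|x_{[F]})$. The function $v=u/u_F$ is a density with
respect to $\nu$, and $u_{F\cup H}/u_F=\E_\nu[v|x_{[H]}]$. Put
$v_i=\E_\nu[v|x_{D_i}]$. Since $[H]\subset D_i$, Jensen's inequality yields
\begin{equation}\label{eq:onecoord}
\E_\pi\Ent_i(Pu)\le2^{2S+1}\delta^2\;\E_{\tpi}\big[u_F\,\E_\nu(v_i-1)^2\big].
\end{equation}

\textbf{Fourth step: summation.} For every value of $W$, the density $\nu$ is
$M$-tame and satisfies $\mathrm{AT}(\kappa)$, by Assumption~\ref{aspt:AT} for
$\hpi$. By \eqref{eq:ratio}, $v_i\le R$. Lemma~\ref{lem:local} therefore applies
with the sets $D_i\setminus[F]$. Together with $\mathrm{AT}(\kappa)$ for $\pi$
and \eqref{eq:onecoord}, it gives
\[
\Ent_\pi(Pu)\le C\delta^2\,\E_{\tpi}[u_F\,\Ent_\nu v]
=C\delta^2\,\E_{\tpi}\Ent_\nu u\le C\delta^2\,\Ent_\pi u .
\]
The last step is the chain rule for conditioning on $W$. This proves
\eqref{eq:claim}. \qed

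\subsection{Pilot runs (upper bound in Theorem~\ref{thm:main})}\label{sec:upper}
All factors can be tabulated at once by means of a standard orthogonal array.

\begin{lem}\label{lem:design}
Let Assumption~\ref{aspt:local}(i) hold, let $\ell\ge\Delta$ be a prime, and let
$\Gamma=\{0,\frac1{\ell-1},\dots,1\}$. There is a list of $\ell^d$ points in
$\Gamma^n$ whose restrictions to $A_a$ cover $\Gamma^{A_a}$, for every $a$.
\end{lem}
\begin{proof}
A coordinate shares a scope with fewer than $\Delta$ others. We can therefore
choose colors $\chi(i)\in\mathbb F_\ell=\{0,\dots,\ell-1\}$ that are distinct
within each scope. For each polynomial $q$ over $\mathbb F_\ell$ of degree less
than $d$, take the point $x_i=q(\chi(i))/(\ell-1)$. Such polynomials take
arbitrary prescribed values at any $d$ distinct arguments.
\end{proof}

Fix $V_0$ and the scopes. Let $\mathcal F$ be the set of families $(f_a)$ that
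satisfy Assumptions~\ref{aspt:local} and~\ref{aspt:AT}. By the Arzel\`a--Ascoli
theorem, $\mathcal F$ is totally bounded in the uniform norm. For a prime
$\ell>\max\{\Delta,s\}$, fix a finite $\ell^{-s}$-net contained in $\mathcal F$.
The algorithm runs the model at the points of Lemma~\ref{lem:design}. It then
selects the first member $(\hat f_a)$ of the net that matches all observed values
within $\ell^{-s}$. Such a member exists.

The difference $h=\hat f_a-f_a$ has derivatives of order $s$ bounded by $2B$, and
$|h|\le\ell^{-s}$ on $\Gamma^{A_a}$. Every point lies in a subcube with $s+1$
grid points along each side. On this subcube, $h$ is within $C\ell^{-s}$ of a
Taylor polynomial of degree less than $s$. This polynomial is bounded by
$C\ell^{-s}$ at the grid points of the subcube. By tensor Lagrange interpolation,
it is bounded by $C\ell^{-s}$ on the whole subcube. Thus $|h|\le\delta/2$
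everywhere, with $\delta=C\ell^{-s}$.

The functions $g_a=\hat f_a+\delta/2$ form a surrogate with local error $\delta$.
Because $(\hat f_a)\in\mathcal F$, Theorem~\ref{thm:quad} applies for large
$\ell$. By Bertrand's postulate we can choose $\ell^d\asymp\Lambda/\log^2\Lambda$.
The number of pilot runs is then $o(\Lambda/\log\Lambda)$, and
\[
\log\frac1{C\delta^2}=\Big(\frac{2s}d-o(1)\Big)\log\Lambda .
\]
We start from $\hpi$ and make $k=\lceil\Lambda/\log(1/(C\delta^2))\rceil$
iterations. The relative entropy is then at most $ne^{-\Lambda}=\eps^2$, and
Pinsker's inequality bounds the total variation error by $\eps$. By
Lemma~\ref{lem:ALZ}, the bound also covers the log-concave subclass. \qed

\subsection{Hidden parities (lower bound in
Theorem~\ref{thm:main})}\label{sec:lower}
Consider an algorithm of cost $K$ and error at most $\eps$. Put $J=K+1$,
$\ell=\lceil J^{1/d}\rceil$ and $m=\lfloor n/d\rfloor$.

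\textbf{First step: the targets.} Take $V_0=B\|x\|^2/4$ and $m$ disjoint scopes
of size $d$. Divide $[0,\frac12]^d$ into $\ell^d$ equal cells and select $J$ of
them. Fix a nonzero smooth function $\psi$ with $0\le\psi\le1$ and compact
support in $(0,1)^d$. Let $\psi_j$ be $\gamma\ell^{-s}$ times the copy of $\psi$
rescaled to the $j$th cell, where $\gamma$ is a small constant. For bits
$b_{aj}\in\{0,1\}$ define
\[
f_a(z)=-\log\Big(1+\sum_{j=1}^Jb_{aj}\psi_j(z)\Big).
\]
All derivatives of $f_a$ up to order $s$ are bounded by $C\gamma$. So
Assumption~\ref{aspt:local} holds for small $\gamma$.

The target $\pi_b$ and its conditionals are products over the scopes and the
leftover coordinates. On each scope they are product measures reweighted by a
function with values in $[1,1+\gamma]$. The middle expression in
\eqref{eq:entchi} has a nonnegative integrand. The Holley--Stroock comparison
with the product measure therefore gives $\mathrm{AT}(1+\gamma)$ on each scope.
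By tensorization, Assumption~\ref{aspt:AT} holds when $1+\gamma\le\kappa$. If
$s\ge2$, the eigenvalues of $\nabla^2V$ lie within $C\gamma$ of $B/2$. In that
case $\pi_b$ belongs to the log-concave subclass for small $\gamma$. We fix such
a $\gamma$.

Draw all bits independently and uniformly. Let
$E=[0,1]^d\setminus[0,\frac12]^d$. For a random point $X$ consider the signs
\[
\zeta_a=(-1)^{\sum_jb_{aj}}\,\big(2\cdot\mathbf 1_E(X_{A_a})-1\big),
\qquad a=1,\dots,m .
\]

\textbf{Second step: the signs under the algorithm.} At each run, and for each
$a$, reveal the bit of the cell whose interior contains $x_{A_a}$, if there is
one. This determines every factor in a neighborhood of the point, and hence all
its derivatives. Condition on the random seed and on the revealed bits. The
output $X$ is then fixed, and the other bits are still independent and uniform.
Since $J>K$, each factor has an unrevealed bit. The $\zeta_a$ are therefore
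independent uniform signs.

\textbf{Third step: the signs under an exact sample.} Now let $X\sim\pi_b$. Let
$\nu_0\propto e^{-B\|z\|^2/4}$ on $[0,1]^d$, and put
$w_j=\int\psi_j\,d\nu_0\ge cJ^{-1-s/d}$. The bumps vanish on $E$, so
\[
\pi_b(X_{A_a}\in E)=\frac{\nu_0(E)}{1+\sum_jb_{aj}w_j}
=\nu_0(E)\int_0^\infty e^{-t}\prod_je^{-tb_{aj}w_j}\,dt .
\]
The $\zeta_a$ are independent, and their common mean is
\[
\eta=2\nu_0(E)\int_0^\infty e^{-t}\prod_{j=1}^J\frac{1-e^{-tw_j}}2\,dt .
\]
For $t\ge J$, each term of the product is at least $cJ^{-s/d}$. Hence
\begin{equation}\label{eq:eta}
\log(1/\eta)\le\frac sd\,J\log J+CJ .
\end{equation}

\textbf{Fourth step: comparison.} The two joint distributions of $(b,X)$ are
within total variation distance $\eps$. So are the two distributions of
$(\zeta_a)$. Their Hellinger affinity is at least $1-\eps\ge1/2$, and it equals
\[
\Big(\frac{\sqrt{1+\eta}+\sqrt{1-\eta}}2\Big)^m\le e^{-m\eta^2/8}.
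\]
Thus $\sqrt m\,\eta\le2.4$. Let $\vartheta=1/(5\sqrt m)$. The function
$\sin(\vartheta\sum_a\zeta_a)$ has mean zero for uniform signs. For the biased
signs its mean is the imaginary part of $(\cos\vartheta+\mathrm
i\eta\sin\vartheta)^m$. The modulus of this number is at least
$\cos^m\vartheta\ge0.98$. Its argument $m\arctan(\eta\tan\vartheta)$ lies between
$m\eta\vartheta$ and $2m\eta\vartheta\le1$. Since $\sin y\ge0.8y$ on $[0,1]$,
\[
2\eps\ge0.98\cdot0.8\,m\eta\vartheta\ge\sqrt m\,\eta/7 .
\]
It follows that $\log(1/\eta)\ge\Lambda/2-C$. Together with \eqref{eq:eta}, this
gives $J\ge(\frac d{2s}-o(1))\Lambda/\log\Lambda$. \qed

\subsection{Poisson counters (proof of Theorem~\ref{thm:grad})}
For the lower bound, use the targets of Section~\ref{sec:lower} with $d=1$ and
$s=2$. They satisfy Assumption~\ref{aspt:grad} for small $\gamma$, and the
revealed bits determine $V$ and $\nabla V$ at the evaluation points. We turn to
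the upper bound.

\textbf{First step: factors from gradients.} The Hessian is symmetric, so we may
assume that $j\in\calI_i$ if and only if $i\in\calI_j$. The scopes $A_i=\calI_i$
then satisfy Assumption~\ref{aspt:local}(i) with $d=S$. By
Lemma~\ref{lem:design}, $\ell^S$ evaluations give every $\partial_iV$ on a grid.
Rounding to the nearest grid point defines known functions $q_i(x_{\calI_i})$
with $|q_i-\partial_iV|\le\delta/2$, where $\delta=SB/(\ell-1)$. We take
$\ell^S\asymp\sqrt\Lambda$, so that $\delta\le\Lambda^{-c}$ for large $\Lambda$.

Let $y^i(x,t)=(x_1,\dots,x_{i-1},tx_i,0,\dots,0)$, and put
\[
f_i=x_i\int_0^1\partial_iV(y^i(x,t))\,dt,\qquad
g_i=\frac\delta2+x_i\int_0^1q_i(y^i(x,t))\,dt .
\]
Both functions depend only on $x_{\calI_i}$, and $\sum_if_i=V(x)-V(0)$. Let
$\hpi\propto\exp(-\sum_ig_i)$. For independent uniform $T_i$, the variables
\[
\hat\lambda_i=\frac\delta2+x_i\,(q_i-\partial_iV)(y^i(x,T_i))\in[0,\delta]
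\]
have means $\lambda_i=g_i-f_i$. The sets $\calI_i$ split into at most $S^2$
classes of disjoint sets. One evaluation, at a point that agrees with
$y^i(x,T_i)$ on each $\calI_i$ of a class, gives all $\hat\lambda_i$ of that
class. So $S^2$ evaluations give all of them.

\textbf{Second step: the chain.} Attach a counter $N_i\in\{0,1,\dots\}$ to each
factor. An iteration first draws independent uniform $U_i$. It increases $N_i$ by
one if $U_i<\hat\lambda_i/(N_i+1)$, and resets $N_i$ to zero otherwise. It then
performs step 2 of the freezing sampler with $F=\{i:N_i>0\}$.

For fixed $x$, the counter moves from $k$ to $k+1$ with probability
$\lambda_i/(k+1)$, and to zero otherwise. This reproduces the
Poisson$(\lambda_i)$ probabilities at all positive integers, and hence also at
zero. The counter update therefore preserves
\[
\tpi(x,N)=\pi(x)\prod_ie^{-\lambda_i(x)}\frac{\lambda_i(x)^{N_i}}{N_i!}
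\ \propto\ \hpi(x)\prod_i\frac{\lambda_i(x)^{N_i}}{N_i!}.
\]
The last product depends on $x$ only through $x_{[F]}$, so step 2 preserves
$\tpi$ as well.

\textbf{Third step: contraction.} Let $G=\{i:U_i<\delta\}$. All counters outside
$G$ are reset. For fixed $U$ and $T$, the new state is thus generated from
$(x_{[G]},N_G)$. Let $\mu$ be the current distribution of $(x,N)$. Since
$\tpi(N_G|x)$ depends only on $x_{[G]}$, the chain rule and convexity bound the
relative entropy of $(x_{[G]},N_G)$ by
\[
\KL(\mu_{[G]}|\pi_{[G]})+\E_\mu\,\KL\big(\mu(N_G|x)\,\big|\,\tpi(N_G|x)\big).
\]
We average over $G$ and apply Lemma~\ref{lem:erase} to both terms. For the first
term it gives the factor $(S\delta^{1/S})^{1/\kappa}$. For the second term,
$\tpi(N|x)$ is a product measure, and the lemma with $\kappa=d=S=1$ gives the
factor $\delta$. By the chain rule, one iteration multiplies $\KL(\mu|\tpi)$ by
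at most the larger of these two factors. This is at most $\Lambda^{-c}$ for large
$\Lambda$.

We start from $x\sim\hpi$ and $N=0$. This is $\tpi$ conditioned on $N=0$, so its
relative entropy is $-\log\tpi(N=0)\le n\delta$. Hence $O(\Lambda/\log\Lambda)$
iterations reduce it to $\eps^2$. \qed

\subsection{Simulating a sweep (proof of Theorem~\ref{thm:unknown})}
Consider the following sweep from $x$. Draw $\tilde x$ uniformly from the cube,
and draw independent uniform $U_i$. For $i=1,\dots,n$ in turn, replace the $i$th
coordinate by $\tilde x_i$ if $U_i$ is at most the ratio of the new density to the
current density. These are Metropolis steps, so the sweep preserves $\pi$.

Every ratio is at least $e^{-2SB}$. Each coordinate outside
$G=\{i:U_i>e^{-2SB}\}$ is therefore replaced regardless of the state. For
$i\in G$, the decision depends only on the current coordinates in $D_i$. For
fixed $\tilde x$ and $U$, the outcome is thus a function of the original
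coordinates in $\bigcup_{i\in G}D_i$. Lemma~\ref{lem:erase}, applied to the sets
$D_i$, shows that a sweep multiplies the relative entropy by at most $1-c$. The
uniform distribution has relative entropy at most $2SBn$. So $C\Lambda$ sweeps
suffice.

It remains to carry out a sweep without knowing the scopes. All states that the
sweep can visit lie in $\prod_i\{x_i,\tilde x_i\}$, which we identify with
$\{0,1\}^n$. Let $r=\min\{2d,n\}$. Among $K$ random binary strings, a given
pattern on a given set of $r$ positions is missed with probability at most
$(1-4^{-d})^K$. There are at most $(2n)^{2d}$ such pairs of a set and a pattern.
Hence there is a list of $K\le C\log(2n)$ strings that exhibits all of them.

We run the model at the corresponding points. Two functions that each depend on
at most $d$ positions depend jointly on at most $r$ positions. If they agree on
the list, they agree everywhere. The $K$ runs therefore determine every factor on
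all of $\{0,1\}^n$, and the sweep can be simulated exactly. \qed

\subsection{Two competing modes (proof of Theorem~\ref{thm:multi})}
Let $r=d-1$ and $m=2\lfloor n/(2d)\rfloor$. We use $m$ disjoint scopes with
variables $(y_i,z_i)\in[0,1]\times[0,1]^r$. Put $\sigma_i=2y_i-1$, and let
$\bar\sigma$ be the average of the $\sigma_i$.

\textbf{First step: the prior.} For large even $m$ there is a $3$-regular graph
on $m$ vertices whose second eigenvalue is at most $2.9$ \cite{Fr08}. Let
$\Sigma$ be the sum of $\sigma_i\sigma_j$ over its edges. Put $V_0=-1000\,\Sigma$
and $\pi_0\propto e^{-V_0}$, so that $|\partial_iV_0|\le6000$. If
$|\bar\sigma|\le1/2$, then $\Sigma\le m(2.9+0.1\bar\sigma^2)/2\le1.463\,m$. On the
set $\sigma\in[0.99,1]^m$, which has volume $200^{-m}$, we have
$\Sigma\ge1.47\,m$. Hence
\begin{equation}\label{eq:bimodal}
\pi_0(|\bar\sigma|\le1/2)\le(200e^{-7})^m\to0 .
\end{equation}

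\textbf{Second step: the factors.} Divide $[0,1]^r$ into $J=\ell^r$ cells, with
bumps $\psi_j$ of amplitude $\gamma\ell^{-s}$ as in Section~\ref{sec:lower}. Each
bump has integral $w/J$, where $w=c\ell^{-s}\le1$. For $b_{ij}\in\{\pm1\}$ let
\[
f_i=-\log\Big(1+\sigma_i\sum_jb_{ij}\psi_j(z_i)\Big).
\]
Assumption~\ref{aspt:local} holds for small $\gamma$. After integrating out $z$,
the distribution of $\sigma$ under $\pi_b$ is proportional to $L_b\pi_0$, where
\[
L_b(\sigma)=\prod_i(1+\sigma_ih_i),\qquad h_i=\frac wJ\sum_jb_{ij}.
\]
Let $\ell$ be the smallest integer with $mw^2/J\le10^{-5}$. Then
$mw\ge mw^2\asymp m^{r/(r+2s)}$. Fix $\tau\in\{\pm1\}$ and draw the bits
independently with mean $5\tau/(mw)$. Then $\E h_i=5\tau/m$ and
$\Var\,h_i\le w^2/J$.

\textbf{Third step: a sample reveals $\tau$.} Let
$\bar L=\E L_b=\prod_i(1+5\tau\sigma_i/m)$. For $m\ge10$ and every $\sigma$,
\[
\E L_b^2\le(1+4w^2/J)^m\,\bar L^2,\qquad\text{so}\qquad
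\E|L_b-\bar L|\le0.01\,\bar L .
\]
The total variation distance between the normalizations of $L_b\pi_0$ and
$\bar L\pi_0$ is at most $\int|L_b-\bar L|\,d\pi_0/\int\bar L\,d\pi_0$. Its mean
is therefore at most $0.01$. Moreover, $\bar L=(1+o(1))e^{5\tau\bar\sigma}$
uniformly in $\sigma$. By \eqref{eq:bimodal} and the symmetry of $\pi_0$, the
normalization of $\bar L\pi_0$ gives the event $\tau\bar\sigma\le0$ probability
at most $e^{-5}+o(1)\le0.01$. The output of an algorithm with error $1/10$ thus
satisfies $\tau\bar\sigma>0$ with probability at least $0.88$, for both values of
$\tau$.

\textbf{Fourth step: few runs do not.} An algorithm of cost $K$ can be simulated
by reading at most $mK$ bits. Each new bit contributes at most $C/(mw)^2$ to the
relative entropy between the transcripts for $\tau=1$ and $\tau=-1$. By the third
step and Pinsker's inequality, this relative entropy is at least
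$2\cdot0.76^2>1$. Hence $K\ge c\,mw^2\ge c\,n^{r/(r+2s)}$. \qed

\end{document}
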